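\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{prb}[theorem]{Problem}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Distance Distributions and Arbitrary Covariances]{Distance Distributions of Gaussian Mixtures with Arbitrary Covariances: the Exact Threshold for Recovering the Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho(x)$ be a mixture of $k$ Gaussians on $\RR^d$, and let $\Delta$ be the squared distance between two independent samples of $\rho$. Boutin, King and Walther recovered $\rho$ from the law of $\Delta$, up to a rigid motion, when $k\ge d+2$, the means are generic, and every covariance matrix is known to be the identity. We allow each component its own unknown covariance matrix. We show that, for $k\ge2$, generic means and covariances, and arbitrary positive weights, the law of $\Delta$ determines $\rho$ up to a rigid motion if and only if $k\ge d/2+1$ and $(k,d)\ne(2,2)$. Uniqueness holds among all finite Gaussian mixtures, generic or not, with any number of components.
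\end{abstract}
\maketitle

\section{Introduction}

Boutin and Kemper \cite{BK} proved that $k\geq d+2$ generic points of $\RR^d$ can be recovered, up to a rigid motion, from their unlabeled pairwise distances. To account for noise, Boutin, King and Walther \cite{BKW} replaced each point by a standard Gaussian, and the list of distances by the law of the distance between two samples of the resulting mixture. Their main theorem \cite[Theorem 4.1]{BKW} recovers the weights and the means from this law, again for $k\ge d+2$ generic means.

Other extensions of \cite{BK} treat subsets of the distances \cite{GTT} and points on a sphere \cite{ES}. Distance distributions have also been studied for metric measure spaces \cite{MN} and for polygonal domains \cite{OH}. For Gaussian mixtures, \cite{BKW} is the strongest earlier result we know of.

The noise in \cite{BKW} is known, isotropic, and the same at every point, which reduces the question to one about point configurations. Here we drop all three assumptions. Each component then has an orientation as well as a position, and the number of unknowns per component is quadratic in $d$. It turns out that about \emph{half} as many components suffice. Theorem \ref{thm:main} settles the generic problem for every $k$ and $d$: apart from the trivial case $k=1$, the shape is determined exactly when $k\ge d/2+1$ and $(k,d)\neq(2,2)$. The number of components need not be known. Since equal covariances are not generic, we treat them separately in Theorem \ref{thm:common}, which contains the main theorem of \cite{BKW}.

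The proof of Theorem \ref{thm:main} first reduces the problem to the generic injectivity of a polynomial map. We then find one point where this map is injective, and show that its critical points have codimension at least two. Analytic continuation spreads injectivity from that point to almost all others. We borrow several ideas from the rigidity theory of bar frameworks. Stresses as certificates of uniqueness go back to Connelly; see \cite{C}. Choosing a positive stress first and the configuration afterwards is the method of \cite{CGT}. Comparing real fibers away from a set of codimension two is a step in \cite{GHT}. The theorems of those papers do not apply to our measurements, and we prove what we need.

\section{Problem Statement}

Write $N(x;\mu,\Sigma)$ for the normal density on $\RR^d$ with mean $\mu$ and positive definite covariance matrix $\Sigma$. A \emph{mixture of $k$ Gaussians} is a density
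\[
\rho(x)=\sum_{i=1}^k\pi_iN(x;\mu_i,\Sigma_i),\qquad \pi_i>0,\quad\sum_{i=1}^k\pi_i=1,
\]
in which the pairs $(\mu_i,\Sigma_i)$ are distinct. The density determines its weighted components up to their order \cite{YS}. Following \cite{BKW}, the \emph{distribution of distances} of $\rho$ is the law of $\Delta=\|x_1-x_2\|^2$ for independent samples $x_1,x_2$ of $\rho$. Two densities have the same \emph{shape} if they differ by an element of the Euclidean group $E(d)$, reflections included. A property is \emph{generic} if it holds outside the zero set of some non-zero polynomial.

\begin{prb}
For which $k$ and $d$ does the distribution of distances single out the shape of a generic mixture of $k$ Gaussians among all Gaussian mixtures on $\RR^d$?
\end{prb}

Throughout, $\delta_{ij}=\mu_i-\mu_j$ and $S_{ij}=\Sigma_i+\Sigma_j$. The difference of independent samples from components $i$ and $j$ is normal with mean $\delta_{ij}$ and covariance $S_{ij}$. A Gaussian integral therefore gives, for $t\ge0$,
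\begin{equation}\label{eq:laplace}
E(e^{-t\Delta})=\sum_{i,j=1}^k\pi_i\pi_j\,\varphi_{\delta_{ij},S_{ij}}(t),\qquad
\varphi_{\delta,S}(t)=\frac{\exp\big(-t\,\delta^T(I+2tS)^{-1}\delta\big)}{\sqrt{\det(I+2tS)}}.
\end{equation}
For $s>0$, let $n_s=\dim\ker(S-sI)$, and let $\theta_s$ be the squared length of the projection of $\delta$ to this kernel. Then
\[
\varphi_{\delta,S}(t)=\prod_s(1+2st)^{-n_s/2}\exp\Big(\frac{-\theta_st}{1+2st}\Big).
\]
We call the function $s\mapsto(n_s\bmod 2,\ \theta_s)$ the \emph{signature} of $\varphi_{\delta,S}$.

\section{The Case of a Common Covariance Matrix}

\begin{theorem}\label{thm:common}
Let $k\ge3$, and let $\rho$ be a mixture of $k$ Gaussians with a common covariance matrix $\Sigma$. Suppose that the distances $\|\delta_{ij}\|$, $i<j$, are distinct, and that their multiset determines the means up to relabeling and a rigid motion. Let $\bar\rho$ be a mixture of $k$ Gaussians with a common covariance matrix $\bar\Sigma$.

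If $\rho$ and $\bar\rho$ have the same distribution of distances, then they have the same shape.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:signature} below, the two expansions \eqref{eq:laplace} agree signature by signature. The terms with $\theta=0$ are those with $i=j$. Comparing them gives $\det(I+4t\Sigma)=\det(I+4t\bar\Sigma)$, so after a rigid motion $\bar\Sigma=\Sigma$.

Since $\sum_s\theta_s=\|\delta\|^2$, the pairs $i<j$ of $\rho$ have $\binom k2$ different signatures. Each must occur in $\bar\rho$, hence occurs exactly once there. The two configurations of means thus have the same multiset of distances, and we may relabel so that $\|\bar\delta_{ij}\|=\|\delta_{ij}\|$. Now the pair $i,j$ has the same signature in both mixtures, and $\bar\pi_i\bar\pi_j=\pi_i\pi_j$. As $k\ge3$, the weights agree.

In each eigenspace of $\Sigma$, the two projected configurations have the same labeled distances, so they differ by a rigid motion of that eigenspace. The product of these motions preserves $\Sigma$ and takes $\rho$ to $\bar\rho$.
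\end{proof}

The next lemma is an instance of the classical independence of hyperexponential functions.

\begin{lemma}\label{lem:signature}
If a finite linear combination of functions $\varphi_{\delta,S}$ vanishes for $t>0$, then so does the sum of its terms of any one signature.
\end{lemma}

\begin{proof}
Two functions of the same signature have a rational quotient. If the lemma fails, there is therefore a shortest relation $\psi_1+\dots+\psi_n=0$, $n\geq2$, in which the $\psi_l$ are non-zero rational multiples of functions $\varphi_l$ of distinct signatures. Each $\psi_l'/\psi_l$ is rational. Differentiating the relation and subtracting $\psi_1'/\psi_1$ times the original gives a shorter one, whose terms must all vanish. So $\psi_2/\psi_1$ is constant and $\varphi_2/\varphi_1$ is rational. The logarithmic derivative of a rational function has only simple poles, with integer residues. Since
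\[
\frac{\varphi_{\delta,S}'}{\varphi_{\delta,S}}=-\sum_s\Big(\frac{n_ss}{1+2st}+\frac{\theta_s}{(1+2st)^2}\Big),
\]
the signatures of $\varphi_1$ and $\varphi_2$ coincide, a contradiction.
\end{proof}

\section{The Case of Arbitrary Covariance Matrices}

\begin{theorem}\label{thm:main}
Let $\rho$ be a mixture of $k$ Gaussians on $\RR^d$ with generic means and covariance matrices, and with any positive weights.
\begin{enumerate}[(a)]
\item Suppose that $k=1$, or that $k\ge d/2+1$ and $(k,d)\ne(2,2)$. Then every finite Gaussian mixture on $\RR^d$ with the same distribution of distances as $\rho$ has the same shape as $\rho$.
\item In all other cases, some mixture of $k$ Gaussians has the same weights and distribution of distances as $\rho$, but a different shape. If $2\le k<d/2+1$, there are uncountably many such shapes.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P$ be the vector space of tuples $p=(\mu_i,\Sigma_i)_{i=1}^k$, with $\Sigma_i$ symmetric but not necessarily positive. The motion $x\mapsto Rx+b$ acts by $(\mu_i,\Sigma_i)\mapsto(R\mu_i+b,R\Sigma_iR^T)$. With $\kappa=\dim E(d)=d(d+1)/2$, we have $\dim P=kd+k\kappa$. Consider the $E(d)$-invariant polynomial map
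\[
\Phi(p)=\Big(\big(\tr\Sigma_i^\ell\big)_{i},\ \big(\tr S_{ij}^\ell\big)_{i<j},\ \big(\delta_{ij}^TS_{ij}^{\ell-1}\delta_{ij}\big)_{i<j}\Big)_{\ell=1,\dots,d}.
\]
By Newton's identities and the invertibility of Vandermonde matrices, knowing $\Phi(p)$ is the same as knowing the numbers $n_s,\theta_s$ of every labeled pair $i\le j$. By \eqref{eq:laplace}, $\Phi(p)$ and the weights determine the distribution of distances.

(a) By Lemma \ref{lem:labels} below, it suffices to show that the fiber of $\Phi$ through a generic $p$ is a single orbit. This is the spectral theorem if $k=1$. If $(k,d)=(2,1)$, then $\Phi$ gives both variances and $|\mu_1-\mu_2|$. In the remaining cases $k\ge3$ and $d\le2k-2$, and Lemma \ref{lem:fiber} below applies.

(b) Let $2\le k<d/2+1$, so that $k\le(d+1)/2$. Because $\tr S_{ij}=\tr\Sigma_i+\tr\Sigma_j$, the rank of $d\Phi$ is at most $kd+(2d-1)\binom k2$. Near a generic $p$ the rank is constant, and the fiber is a manifold of dimension at least
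\[
k\kappa-(2d-1)\binom k2=\kappa+\frac{k-1}{2}\big(d(d+1)-(2d-1)k\big)>\kappa.
\]
One shape accounts for finitely many orbits, each of dimension at most $\kappa$. So the fiber contains uncountably many shapes.

Finally let $k=d=2$, and let $R$ be the reflection in an eigenline of $S_{12}$. Keep the means and replace each $\Sigma_i$ by $R\Sigma_iR$. This does not change $\Phi$. A rigid motion between the two mixtures preserves labels, since generically $\tr\Sigma_1\ne\tr\Sigma_2$. Its linear part then commutes with $S_{12}$ and fixes $\delta_{12}$, so generically it is the identity. This forces $R\Sigma_1R=\Sigma_1$, which fails when $\Sigma_1$ and $\Sigma_2$ do not commute.
\end{proof}

\begin{rmk}
Three components suffice in dimensions $2$, $3$ and $4$. The exceptional set does not depend on the weights, so equal weights are allowed.
\end{rmk}

We use the Frobenius norm on matrices. Note that
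\begin{equation}\label{eq:para}
\|\Sigma_i-\Sigma_j\|^2=2\tr\Sigma_i^2+2\tr\Sigma_j^2-\tr S_{ij}^2.
\end{equation}

\begin{lemma}\label{lem:labels}
Suppose that the means of $\rho$ are distinct, and that the matrices $S_{ij}$, $i\le j$, have simple spectra and distinct traces. Let $\bar\rho$ be any finite Gaussian mixture on $\RR^d$ with the same distribution of distances. Then $\bar\rho$ has $k$ components, and they can be numbered so that $\bar\pi_i=\pi_i$ and $\Phi(\bar p)=\Phi(p)$.
\end{lemma}

\begin{proof}
All terms of \eqref{eq:laplace} are positive, so by Lemma \ref{lem:signature} the same signatures occur for $\rho$ and $\bar\rho$. In each of them $n_s$ is odd for $d$ values of $s$. Since $\sum n_s=d$, such a signature determines all the $n_s$ and $\theta_s$. Thus every pair $\alpha,\beta$ of components of $\bar\rho$ has the same numbers $n_s,\theta_s$ as some pair $i\le j$ of $\rho$. That pair is unique, and is identified by its trace.

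The pair $\alpha,\alpha$ has $\theta=0$, so it matches a pair $\iota(\alpha),\iota(\alpha)$. Hence $\bar\Sigma_\alpha$ and $\Sigma_{\iota(\alpha)}$ have the same spectrum. Taking traces, the pair $\alpha,\beta$ matches $\iota(\alpha),\iota(\beta)$. The signature of each pair $i,i$ occurs for $\bar\rho$, so $\iota$ is onto. If $\iota(\alpha)=\iota(\beta)$, then $\bar\mu_\alpha=\bar\mu_\beta$, and \eqref{eq:para} gives $\bar\Sigma_\alpha=\bar\Sigma_\beta$; so $\alpha=\beta$. Number the components by $\iota$. Then $\Phi(\bar p)=\Phi(p)$, and the coefficients of the pair $i,i$ give $\bar\pi_i^2=\pi_i^2$.
\end{proof}

Let $T\subset P$ consist of the tuples with $\mu_k=0$ and with $\Sigma_k$ diagonal, its entries strictly decreasing. This is a convex open subset of a vector space. The action $E(d)\times T\to P$ is a local diffeomorphism onto the set where $\Sigma_k$ has simple spectrum. Two points of $T$ are in the same orbit exactly when they differ by the group $\Gamma$ of diagonal sign matrices.

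Call a point of $P$, or of its complexification, \emph{critical} if $\dim\ker d\Phi>\kappa$ there. A point of $T$ is non-critical exactly when $\Phi|_T$ is an immersion there. Call $p\in T$ \emph{determined} if its fiber under $\Phi|_T$ is $\Gamma p$.

\begin{lemma}\label{lem:fiber}
If $k\ge3$ and $d\le2k-2$, the fiber of $\Phi$ through a generic $p\in P$ is the orbit of $p$.
\end{lemma}

\begin{proof}
Write $f=\Phi|_T$. The value $f(q)$ determines $\Sigma_k$ and all the norms $\|\mu_i\|$, $\|\Sigma_i\|$. So if $p_n\to p$ in $T$ and $f(q_n)=f(p_n)$, a subsequence of the $q_n$ converges in $T$.

Let $C$ be the set of critical points in $T$, and let $B=f^{-1}(f(C))$. This set is semialgebraic, and it is closed by the preceding remark. By Lemma \ref{lem:codim} below, $C$ has codimension at least two in $T$. Off $C$ the fibers of $f$ are discrete, so $\dim B\le\dim C$. Therefore $T\setminus B$ is open and connected.

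For $p\notin B$, let $Y_p$ be the germ at $f(p)$ of the image of a small neighborhood of $p$. It is the germ of an analytic manifold of dimension $\dim T$. Let $A$ be the set of $p\in T\setminus B$ for which some $q\in T\setminus\Gamma p$ satisfies $f(q)=f(p)$ and $Y_q=Y_p$. This set is open.

It is also closed in $T\setminus B$. Indeed, let $p_n\in A$ tend to $p\in T\setminus B$, with partners $q_n$. We may assume that $q_n\to q$. If $q=\gamma p$ with $\gamma\in\Gamma$, the injectivity of $f$ near $q$ gives $q_n=\gamma p_n$ for large $n$, which is excluded. Now take analytic equations for $Y_q$ and compose them with $f$ on a small connected neighborhood of $p$. They vanish near $p_n$ for large $n$, hence identically. So $Y_p=Y_q$ and $p\in A$.

By Lemma \ref{lem:point} below, some point of $T$ is determined and non-critical. It lies in neither $B$ nor $A$. Hence $A$ is empty.

Consequently, each pair $p,q\notin B$ with $f(p)=f(q)$ and $q\notin\Gamma p$ has a neighborhood $V\times V'$ such that $V$ is connected and $V\cap f^{-1}(f(V'))$ lies in a proper analytic subset of $V$. Countably many such neighborhoods cover all these pairs. So almost every point of $T$ is determined, and the conclusion of the lemma holds for almost every $p\in P$. The set where it fails is semialgebraic by the Tarski--Seidenberg theorem. Having measure zero, it lies in the zero set of a non-zero polynomial.
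\end{proof}

\section{The Case of Nearly Equal Covariance Matrices}

The two facts still needed are proved by letting all the $\Sigma_i$ approach one matrix $D$. In this section $m=k-1\ge2$ and $d\le2m$. Indices $i,j$ refer to components and $a,b,c$ to coordinates.

Both proofs lead to the same linear system. Given vectors $\mu_1,\dots,\mu_m$ and symmetric $d\times d$ matrices $D,Z_1,\dots,Z_m$, it asks for skew matrices $A_1,\dots,A_m$ such that
\begin{equation}\label{eq:matrix}
A_i\mu_j=A_j\mu_i,\qquad \tr\big(M(A_iZ_j+A_jZ_i)\big)=0\qquad(1\le i,j\le m,\ M\in\CC[D]).
\end{equation}
Collect entries into vectors of length $m$ by setting $u^a_i=(\mu_i)_a$, and $z^{ab}_i=(Z_i)_{ab}$, $y^{ab}_i=(A_i)_{ab}$ for $a\ne b$. Thus $z^{ab}=z^{ba}$ and $y^{ab}=-y^{ba}$. Write $y\wedge u=yu^T-uy^T$ and $y\odot z=yz^T+zy^T$. If $D$ is diagonal with distinct entries, \eqref{eq:matrix} becomes
\begin{equation}\label{eq:LQ}
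L^a(y):=\sum_{b\ne a}y^{ab}\wedge u^b=0,\qquad Q^a(y):=\sum_{b\ne a}y^{ab}\odot z^{ab}=0\qquad(1\le a\le d).
\end{equation}
Call $(u,z)$ \emph{rigid} if $y=0$ is the only solution of \eqref{eq:LQ}. A \emph{stress} of $(u,z)$ is a family of symmetric $m\times m$ matrices $\omega^a$ and skew $m\times m$ matrices $F^a$ such that
\begin{equation}\label{eq:stress}
(\omega^a-\omega^b)z^{ab}+F^au^b-F^bu^a=0\qquad(a\ne b).
\end{equation}
With $\langle M,M'\rangle=\tr(M^TM')$, this says precisely that
\begin{equation}\label{eq:dual}
\sum_a\big(\langle\omega^a,Q^a(y)\rangle+\langle F^a,L^a(y)\rangle\big)=0\quad\text{for all }y.
\end{equation}

The maps $L^a$ arise as follows. Given further vectors $v_1,\dots,v_m$, set $\mu_k=v_k=0$, $A_k=0$, and
\[
\eta_{ij}(A,v)=v_i-v_j-\tfrac12(A_i+A_j)\delta_{ij}.
\]
For $i,j\le m$ we then have
\begin{equation}\label{eq:triangle}
2(\eta_{ij}-\eta_{ik}+\eta_{jk})=A_i\mu_j-A_j\mu_i=\big(L^a(y)_{ij}\big)_{a=1}^d.
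\end{equation}

\begin{lemma}\label{lem:point}
Some point of $T$ is determined and non-critical.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:linear}(c) below, there is a real rigid pair $(u,z)$ with a real stress such that $\omega^a-\omega^b$ is positive definite for $a<b$. Moreover, for the means $\mu_i$ given by $u$, no coordinate of any $\delta_{ij}$, $i<j\le k$, vanishes. Fix $D=\diag(D_1,\dots,D_d)$ with $D_1>\dots>D_d$. For real skew matrices $X_i$ and vectors $v_i$, with $X_k=0$ and $v_k=0$, put
\[
p_\varepsilon(X,v)=\big(\mu_i+\varepsilon v_i,\ e^{\varepsilon X_i}De^{-\varepsilon X_i}\big)_{i=1}^k\in T.
\]

We first compute the measurements to leading order. With $G=(X_i+X_j)/2$ and $H=(X_i-X_j)/2$, expanding the exponentials gives
\[
S_{ij}=e^{\varepsilon G}\big(2D+\varepsilon^2[H,[H,D]]+O(\varepsilon^3)\big)e^{-\varepsilon G}.
\]
So $S_{ij}$ has an analytic orthonormal eigenframe $U_{ij}=I+\varepsilon G+O(\varepsilon^2)$. Its eigenvalues, and the coordinates in this frame of the difference of the means, are
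\begin{align*}
\lambda_{ij}^a&=2D_a-\frac{\varepsilon^2}{2}\sum_b(D_a-D_b)\big((X_i-X_j)_{ab}\big)^2+O(\varepsilon^3),\\
\xi_{ij}&=U_{ij}^T\big(\delta_{ij}+\varepsilon(v_i-v_j)\big)=\delta_{ij}+\varepsilon\,\eta_{ij}(X,v)+O(\varepsilon^2).
\end{align*}
Hence
\[
\Psi_\varepsilon(X,v)=\big(\varepsilon^{-2}(\lambda^a_{ij}-2D_a),\ \varepsilon^{-1}(\xi_{ij}-\delta_{ij})\big)_{a,\,i<j}
\]
extends analytically to $\varepsilon=0$. Write $x_i^{ab}=(X_i)_{ab}$ for $i\le m$. By polarization and \eqref{eq:triangle}, the components of $\Psi_0$ span the same space of functions as the entries of
\[
q^a(x):=\sum_b(D_a-D_b)\,x^{ab}(x^{ab})^T,\qquad L^a(x),\qquad v_i-\tfrac12X_i\mu_i.
\]

Now fix $X$ by $x^{ab}=z^{ab}/(D_a-D_b)$. The differential of $q^a$ at $x$ is $Q^a$. Since $(u,z)$ is rigid, $\Psi_0$ is an immersion at $(X,0)$. By \eqref{eq:dual}, $x$ is a stationary point of the quadratic function
\[
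y\mapsto\sum_a\big(\langle\omega^a,q^a(y)\rangle+\langle F^a,L^a(y)\rangle\big).
\]
Its quadratic part $\sum_{a<b}(D_a-D_b)(y^{ab})^T(\omega^a-\omega^b)y^{ab}$ is positive definite, so $x$ is its unique minimizer. Therefore $(X,0)$ is the only real point in its fiber under $\Psi_0$.

Let $p_\varepsilon=p_\varepsilon(X,0)$ with $\varepsilon>0$ small. A vector in the kernel of $d(\Phi|_T)$ at $p_\varepsilon$ fixes the simple spectra of the $\Sigma_i$ to first order, so it is tangent to the family $p_\varepsilon(\cdot,\cdot)$. It also fixes the $\lambda^a_{ij}$ and the squares of the coordinates of the $\xi_{ij}$. These coordinates are non-zero, so the vector is killed by $d\Psi_\varepsilon$ and must vanish. Thus $p_\varepsilon$ is non-critical.

Suppose that, along a sequence $\varepsilon\to0$, there are points $p'_\varepsilon=(\mu'_i,\Sigma'_i)\in T\setminus\Gamma p_\varepsilon$ with $\Phi(p'_\varepsilon)=\Phi(p_\varepsilon)$. We pass to subsequences freely. We have $\Sigma_k'=D$. Each $\Sigma'_i$ is orthogonally conjugate to $D$, and $\|\Sigma_i'-D\|=O(\varepsilon)$ by \eqref{eq:para}. The map $Y\mapsto e^YDe^{-Y}$ on skew matrices is a chart of the conjugacy class near $D$. So $\Sigma'_i=e^{\varepsilon X_i'}De^{-\varepsilon X_i'}$ with $X'_i$ bounded.

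The $\mu_i'$ are bounded, so we may assume that they converge. The vectors $\xi'_{ij}$ and $\xi_{ij}$ agree up to the signs of their coordinates. Hence, on each coordinate axis, the limits of the $\mu_i'$ have the same labeled distances as the $\mu_i$. After applying an element of $\Gamma$, we get $\mu_i'\to\mu_i$. As no coordinate of $\delta_{ij}$ vanishes, it follows that $\xi'_{ij}=\xi_{ij}$ for small $\varepsilon$. Taking $j=k$ gives $\mu_i'=\mu_i+\varepsilon v_i'$ with $v_i'$ bounded.

Thus $\Psi_\varepsilon(X',v')=\Psi_\varepsilon(X,0)$, and the only possible limit point of $(X',v')$ is $(X,0)$. But the map $(\varepsilon,X',v')\mapsto(\varepsilon,\Psi_\varepsilon(X',v'))$ is an immersion at $(0,X,0)$, hence injective nearby. So $p'_\varepsilon=p_\varepsilon$ for small $\varepsilon$, a contradiction.
\end{proof}

Recall that a matrix is \emph{cyclic} if it has a cyclic vector; only its own polynomials then commute with it. We say that $D$ is \emph{of Jordan type} if
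\[
D=\begin{pmatrix}\lambda+1&\sqrt{-1}\\ \sqrt{-1}&\lambda-1\end{pmatrix}\oplus\diag(D_3,\dots,D_d)
\]
with $\lambda,D_3,\dots,D_d$ distinct. Such a matrix is symmetric and cyclic, with one Jordan block of size two.

\begin{lemma}\label{lem:codim}
The complex critical points of $\Phi$ form an algebraic set of codimension at least two. The same therefore holds for the real ones.
\end{lemma}

\begin{proof}
By translation invariance we work in the subspace $\mu_k=0$. The critical set is defined by minors of $d\Phi$, which are homogeneous. If it contains a hypersurface, it therefore contains the zero set of a non-constant homogeneous polynomial $h$. Substitute $\Sigma_i=D+\varepsilon Z_i$, with $Z_k=0$, and write
\[
h=\varepsilon^n\big(h_0(\mu,D,Z)+O(\varepsilon)\big),\qquad h_0\ne0.
\]
The polynomial $h_0$ is homogeneous of the same degree as $h$, so its zero set is a hypersurface.

Let $\mathcal E$ be the algebraic set of triples $(\mu,D,Z)$ for which either $D$ is not cyclic, or the system
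\begin{equation}\label{eq:limit}
\tr\big(D^\ell[A_i-A_j,Z_i-Z_j]\big)=0,\qquad \delta_{ij}^TD^\ell\,\eta_{ij}(A,v)=0\qquad(i<j\le k,\ 0\le\ell<d)
\end{equation}
has a solution $(A,v)\ne0$. We show that $\mathcal E$ contains the zeros of $h_0$, and then that it has codimension at least two. This contradiction proves the lemma.

Take a zero of $h_0$ with $D$ cyclic. By Hurwitz's theorem on a generic line through it, it is a limit, as $\varepsilon\to0$ with $\varepsilon\neq0$, of triples for which $(\mu_i,D+\varepsilon Z_i)_i$ is critical. For a cyclic symmetric $\Sigma$, the symmetric directions that fix all $\tr\Sigma^\ell$ to first order are the $[A,\Sigma]$ with $A$ skew. Indeed, the latter are among the former, and both spaces have dimension $\binom d2$. So the vectors of $\ker d\Phi$ have the form $\dot\mu_i=v_i$, $\dot\Sigma_i=[A_i,\Sigma_i]$. At a critical point we may choose one with $v_k=0$, $A_k=0$ and $\|(A,v)\|=1$. For this vector,
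\[
\dot S_{ij}=\tfrac12[A_i+A_j,S_{ij}]+\tfrac\varepsilon2[A_i-A_j,Z_i-Z_j].
\]
The vanishing of the derivatives of $\tr S_{ij}^{\ell+1}$ and $\delta_{ij}^TS_{ij}^\ell\delta_{ij}$ thus gives
\[
\tr\big(S_{ij}^\ell[A_i-A_j,Z_i-Z_j]\big)=0,\qquad\delta_{ij}^TS_{ij}^\ell\,\eta_{ij}(A,v)=O(\varepsilon).
\]
Since $S_{ij}\to2D$, any limit point of $(A,v)$ is a non-zero solution of \eqref{eq:limit}. So the zeros of $h_0$ lie in $\mathcal E$.

We now bound the fibers of $\mathcal E$ over $D$. For symmetric $M,Z$ and skew $A$ we have $\tr(M[A,Z])=2\tr(MAZ)$, so the trace equations of \eqref{eq:limit} and \eqref{eq:matrix} are equivalent. If every $\delta_{ij}$ is a cyclic vector of $D$, the other equations of \eqref{eq:limit} say that all $\eta_{ij}$ vanish. In that case $A$ solves \eqref{eq:matrix}, by \eqref{eq:triangle}, and $A=0$ implies $v=0$. The set $\mathcal E$ is invariant under $O(d,\CC)$, and similar complex symmetric matrices are conjugate under this group \cite[Chapter XI]{G}. There are three cases.

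\emph{The spectrum of $D$ is simple.} We may take $D$ diagonal. Off the hyperplanes $(\delta_{ij})_a=0$, the fiber of $\mathcal E$ has codimension at least two by Lemma \ref{lem:linear}(a). At a generic point of the hyperplane $(\delta_{ij})_a=0$, \eqref{eq:limit} forces all coordinates of all the $\eta$'s to vanish, except $(\eta_{ij})_a$. By \eqref{eq:triangle}, $y$ then solves \eqref{eq:LQ} with the equation $L^a=0$ weakened to $L^a\in\CC K$, where $K\neq 0$ is a skew matrix depending only on $i,j$. By Lemma \ref{lem:linear}(b), this weakened system has only the zero solution at one point of the hyperplane, hence at a generic one. So $A=0$. Then $v=0$, because the complete graph on $k\ge3$ vertices stays connected when an edge is removed. Thus the fiber contains none of the hyperplanes, and has codimension at least two.

\emph{The matrix $D$ is conjugate to one of Jordan type.} These matrices lie in the discriminant hypersurface. By Lemma \ref{lem:linear}(d), \eqref{eq:matrix} has only the zero solution for generic $(\mu,Z)$, and for generic $\mu$ all $\delta_{ij}$ are cyclic vectors. So the fiber has codimension at least one.

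\emph{All other $D$.} Either $D$ has at most $d-2$ distinct eigenvalues, or it has $d-1$ and is diagonalizable. Each spectrum accounts for finitely many orbits. These have dimension at most $\binom d2$, and at most $\binom d2-1$ in the second situation. So these matrices already have codimension at least two.
\end{proof}

It remains to study the linear system. This is where the bound $d\le2m$ is used.

\begin{lemma}\label{lem:linear}
Let $m\ge2$ and $d\le2m$.
\begin{enumerate}[(a)]
\item The complex pairs $(u,z)$ that are not rigid have codimension at least two.
\item For each index $a$ and each skew $K\ne0$, there is a pair $(u,z)$ with $u^a=0$ for which \eqref{eq:LQ} has only the zero solution, even when $L^a=0$ is weakened to $L^a\in\CC K$.
\item There is a real rigid pair $(u,z)$, each $u^a$ having distinct non-zero entries, with a real stress such that $\omega^a-\omega^b$ is positive definite for all $a<b$.
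\item For each $D$ of Jordan type, there is $(\mu,Z)$ for which \eqref{eq:matrix} has only the zero solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the data from $d$ to $2m$ coordinates in any way, adding new distinct diagonal entries to $D$ in (d). A solution of the original system, padded with zeros, solves the extended one. Also, a stress of the extended pair restricts to a stress of the original pair. So it suffices to treat $d=2m$.

Name the indices $W=\{1,\dots,m\}$ and $W'=\{1',\dots,m'\}$, and let $e_1,\dots,e_m$ be the standard basis of $\CC^m$. The system \eqref{eq:LQ} is equivariant under permutations of the $2m$ indices, and under $GL_m$ acting on all the vectors $u^a,z^{ab},y^{ab}$. We repeatedly use the classical \emph{braid lemma}: an array with three indices that is symmetric under one transposition and skew under another is zero. Indeed, the product of the transpositions has order three and acts by $-1$.

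\emph{A family of rigid pairs.} Call $(z^{a'c'})$ \emph{good} if the equations
\begin{equation}\label{eq:good}
\sum_{c\ne a}y^{a'c'}\odot z^{a'c'}=0\qquad(1\le a\le m)
\end{equation}
force all $y^{a'c'}$ to vanish. Consider the pairs with
\begin{equation}\label{eq:special}
u^b=e_b,\qquad u^{a'}=0,\qquad z^{a'b}=e_a\qquad(a,b\in W),
\end{equation}
with $(z^{a'c'})$ good and the $z^{ab}$ arbitrary. They are rigid, by three steps, in which $a,b,c\in W$ and $y^{aa}=0$.
\begin{enumerate}[(i)]
\item The equation $L^a=0$ makes $y^{ab}_c$ symmetric in $b,c$. It is skew in $a,b$, so it vanishes.
\item The equation $L^{a'}=0$ makes $y^{a'b}_c$ symmetric in $b,c$. By (i), the equation $Q^b=0$ reads $\sum_ay^{ba'}\odot e_a=0$, which makes it skew in $a,c$. So it vanishes.
\item The equations $Q^{a'}=0$ now reduce to \eqref{eq:good}.
\end{enumerate}

The choice $z^{a'c'}=e_a-e_c$ for $a<c$ is good. To see this, put $w^{ac}=w^{ca}=y^{a'c'}$ for $a<c$. Then \eqref{eq:good} reads $\sum_{c\neq a}w^{ac}\odot(e_a-e_c)=0$. Its entries give $w^{ac}_b+w^{ab}_c=0$ for $b,c\ne a$. The braid lemma, applied to triples of distinct indices, shows that $w^{ac}_b=0$ for such triples. The case $b=c$ gives $w^{ac}_c=0$, and by symmetry $w^{ac}_a=0$.

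It follows that the families that are not good have codimension at least two. Otherwise they would contain the zero set of a non-constant homogeneous $SL_m$-invariant polynomial. Such a polynomial vanishes on every family of vectors lying in a hyperplane, because $SL_m$ can shrink the hyperplane toward $0$. But the good family just found lies in a hyperplane.

\emph{Proof of (d).} Use \eqref{eq:special} with a good family, the Jordan block being in the coordinates $1,2\in W$. Steps (i) and (iii) are unchanged. For step (ii), let $M$ be any polynomial in the $W$-block of $D$, extended by zero; it belongs to $\CC[D]$. With $\mathbf 1=e_1+\dots+e_m$, the trace equations of \eqref{eq:matrix} become, after (i),
\[
\sum_{b\in W}(M\mathbf 1)_b\sum_ay^{ba'}\odot e_a=0.
\]
Since $\mathbf 1$ is a cyclic vector of the $W$-block, $M\mathbf 1$ is arbitrary. We recover the equations used in (ii).

\emph{Proof of (a).} Let $h(u,z)$ be the reduced equation of the union of all hypersurfaces consisting of non-rigid pairs. We must show that $h$ is constant. Rigidity is preserved by scaling $u$, so $h$ is homogeneous in $u$, say of degree $\alpha$. It is also preserved by the torus action
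\[
u^a\mapsto t_au^a,\qquad z^{ab}\mapsto t_at_bz^{ab}\qquad(a,b\in W\cup W'),
\]
as one sees on dividing $y^{ab}$ by $t_at_b$. So $h$ is homogeneous in each $t_a$. By permutation symmetry, these $2m$ degrees have a common value $n$.

Let $\bar h$ be the restriction of $h$ to the subspace where all $u^{a'}$ vanish. It is non-zero, as this subspace contains rigid pairs. On it, steps (i) and (ii) assert the injectivity of linear maps that depend only on the $u^b$ and $z^{a'b}$, with $a,b\in W$. They remain valid when these variables are near the values \eqref{eq:special}. For such values, the zeros of $\bar h$ in the remaining variables occur only where $(z^{a'c'})$ is not good. That set has codimension at least two, so $\bar h$ is constant in the remaining variables. Hence $\bar h$ involves only the $u^b$ and $z^{a'b}$.

Take a monomial of $\bar h$, of degree $\beta$ in the $z^{a'b}$. Summing its torus degrees over $W$ and over $W'$ gives
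\[
\alpha+\beta=mn,\qquad\beta=mn.
\]
So $\alpha=0$ and $h=\bar h$. In particular $h$ does not involve $z^{12}$. By permutation symmetry it involves none of the $z$'s, and is constant.

\emph{A stress.} We construct a rigid pair of the form \eqref{eq:special} with a stress for which $\omega^1-\omega^{m'}$ is invertible.

For $a<m$, let $\nu_a$ be the cofactor vector of the $m-1$ vectors $z^{a'c'}$, $c\ne a$, so that $\nu_a^Tz^{a'c'}=0$. For a generic family, $\nu_1,\dots,\nu_{m-1}$ are linearly independent. This is clear if $m=2$. If $m\ge3$, the family $z^{a'c'}=\mathbf 1-e_a-e_c$ makes $\nu_a$ a non-zero multiple of $e_a$. A generic family is also good. Acting by $GL_m$, we obtain, for any $\tau$, a good family such that $\nu_a^Tz^{a'c'}=0$ holds with
\[
\nu_1=e_1+\tau e_m,\qquad\nu_a=e_a\quad(1<a<m),\qquad\nu_m=0.
\]
For $a,b,c\in W$, set $z^{ab}=0$, $F^b=0$, $\omega^{a'}=\nu_a\nu_a^T$ and $R_{ac}=(\omega^{a'}e_a)_c$, and define
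\[
\omega^b_{ac}=\tfrac12\big(R_{ac}+R_{ca}+R_{ab}-R_{ba}+R_{cb}-R_{bc}\big),\qquad F^{a'}_{cb}=\omega^b_{ac}-R_{ac}.
\]
The matrix $\omega^b$ is symmetric. The matrix $F^{a'}$ is skew, because $\omega^b_{ac}+\omega^c_{ab}=R_{ac}+R_{ab}$. Equation \eqref{eq:stress} holds trivially within $W$, by the choice of the $\nu_a$ within $W'$, and by the definition of $F^{a'}$ for the pairs $a',b$.

Here $R=\diag(1,\dots,1,0)+\tau e_1e_m^T$. So $\omega^1=\diag(1,\dots,1,0)+O(\tau)$ and $\omega^1_{mm}=-\tau$, whence $\det\omega^1=-\tau+O(\tau^2)$. As $\omega^{m'}=0$, the difference $\omega^1-\omega^{m'}$ is invertible for small $\tau\ne0$.

\emph{Proof of (b).} For this stress, $F^{m'}e_1=\omega^1e_m\ne0$, while $u^{m'}=0$. The skew matrices form an irreducible representation of $GL_m$, so after acting by $GL_m$ we have $\langle F^{m'},K\rangle\ne0$. Permute the indices to move $m'$ to the given index $a$. By \eqref{eq:dual}, a solution of the weakened system satisfies $\langle F^a,L^a(y)\rangle=0$. Hence $L^a(y)=0$, and $y=0$.

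\emph{Proof of (c).} Now let $a,b$ range over all $2m$ indices, ordered in any way. By \eqref{eq:dual}, the stresses form a vector bundle over the Zariski open set of rigid pairs. Its total space is irreducible and invariant under permutations of the indices. One of the functions $\det(\omega^a-\omega^b)$ is not identically zero on it, so none is. Therefore some rigid pair has a stress in which all differences $\omega^a-\omega^b$ are invertible.

On the Zariski open set of triples $(\omega,F,u)$ with invertible differences, solve \eqref{eq:stress} for $z$:
\[
z^{ab}=-(\omega^a-\omega^b)^{-1}(F^au^b-F^bu^a).
\]
This is symmetric in $a,b$. The triples for which $(u,z)$ is rigid form a Zariski open set, and we have just seen that it is non-empty. The real triples that satisfy the conditions on $\omega$ and $u$ in (c) form a non-empty open subset of the real space of triples, which is Zariski dense. So the two sets meet.
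\end{proof}

\end{document}
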